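# Consistency for the Multi-Label F-Measure: Elementary Proofs for the Plug-in Rule and against the Structured Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main result of Dembczyński et al. (2013): their plug-in rule is consistent for the $F_\beta$-measure, and structured support vector machines (SSVMs) are not. Inconsistency follows from a fair coin toss between two labels. Consistency follows from one pointwise inequality, which shows that a suboptimal prediction always leaves room to lower the logistic risk. The proofs cover every $\beta>0$ and use no external result beyond elementary bounds on the logarithm. The second proof also yields a regret bound whose constant depends neither on $\beta$ nor on the number of labels.

## 1. Introduction

The $F_\beta$-measure is a standard criterion in multi-label classification, but it is hard to optimize directly. One remedy is to minimize a convex upper bound on the loss, as in the SSVMs of Petterson & Caetano (2010; 2011). Another is to estimate probabilities and pass them to an exact maximization procedure (Dembczyński et al., 2011). Dembczyński et al. (2013, Theorems 2 and 3) separated the two approaches by proving the first inconsistent and a logistic version of the second consistent.

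Their negative proof tabulates the loss, picks a distribution on three label vectors, combines two lower bounds on the surrogate risk, and applies a criterion of Gao & Zhou (2011). It is written out for two labels and $\beta=1$. Their positive proof passes from logistic risk to relative entropy, then to total variation by Pinsker's inequality, and finally to predictions by continuity. It is presented conditionally on a fixed instance.

Other work treats both phenomena in wider settings. Liu (2007) proved inconsistency of the multi-class hinge loss, and Mao et al. (2023) gave negative results for families of structured surrogates. Nowak-Vila et al. (2022) derived a necessary condition for SSVM consistency by convex duality, and Fei & Luo (2026) showed that it is not sufficient. These last two papers assume unrestricted scores and a symmetric loss, which here means $\beta=1$.

On the positive side, Nowak-Vila et al. (2019) and Zhang et al. (2020) used a low-rank representation of the F-measure to obtain guarantees for least-squares and binary probability estimation surrogates, respectively. The latter rely on a general calibration theorem and on strongly proper losses. Mao et al. (2024) obtained bounds independent of the number of labels for a different logistic surrogate.

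In this paper, we remove the intermediate steps from both arguments. The negative proof needs no loss table, no identification of the Bayes classifier, and no consistency criterion. The positive proof never compares estimated probabilities with true ones. It therefore needs no entropy, no Pinsker inequality, no continuity argument, and no passage from conditional to overall risk.

Some ingredients are borrowed. Adding hinge losses so that the scores cancel is standard: it occurs in the original proof and, along longer cycles, in Fei & Luo (2026). Identity (2) below underlies the algorithm of Dembczyński et al. (2011) and appears in matrix form in Zhang et al. (2020). Improving a forecast by betting against it goes back to Kelly (1956), and Błasiok et al. (2023) relate calibration to the impossibility of improving a proper loss by post-processing. The multiplicative update and logarithmic bound that we use are familiar from Cesa-Bianchi et al. (2007). Foster & Krishnamurthy (2021) give a related analysis of log-loss plug-in rules through divergences.

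## 2. Multi-Label Classification

Let $\mathcal Y=\{0,1\}^m$, and let $(\boldsymbol X,\boldsymbol Y)$ have distribution $P$ on $\mathcal X\times\mathcal Y$. We write $s_{\boldsymbol y}=\sum_i y_i$ for the number of relevant labels, $\boldsymbol e_i$ for the $i$-th unit vector, and $[\![\cdot]\!]$ for an indicator.

For a task loss $\ell$, a classifier $\boldsymbol h:\mathcal X\to\mathcal Y$ has *risk*
$$L(\boldsymbol h)=\mathbb E\,\ell(\boldsymbol Y,\boldsymbol h(\boldsymbol X)).$$
Since $\mathcal Y$ is finite, the smallest risk $L^*$ is attained by some $\boldsymbol h^*$, called a *Bayes classifier*.

A learning method specifies a nonnegative *surrogate loss* $\tilde\ell$ for score functions $f$, together with a prediction $\boldsymbol h(f)$. We denote the expected surrogate loss by $\tilde L(f)$ and its infimum over $f$ by $\tilde L^*$. All functions are measurable, and ties are broken by any fixed measurable rule. Scores and predictions may depend on $\boldsymbol x$, which we leave out of the notation.

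## 3. The $F_\beta$-Measure

For $\beta>0$, our task loss is $\ell=1-F_\beta$, where
$$F_\beta(\boldsymbol y,\boldsymbol h)=\frac{(1+\beta^2)\sum_{i=1}^m y_ih_i}{\beta^2s_{\boldsymbol y}+s_{\boldsymbol h}}\in[0,1] \tag{1}$$
and $0/0=1$. The value $1$ is reached only at $\boldsymbol h=\boldsymbol y$.

It helps to name the summands in (1). Encode $\boldsymbol y$ by
$$z_0=[\![\boldsymbol y=\boldsymbol 0]\!],\qquad z_i=y_is_{\boldsymbol y}\quad(1\le i\le m).$$
Put $u_i(0,\boldsymbol h)=0$ for all $i$, and for $z\in\{1,\dots,m\}$ put
$$u_0(z,\boldsymbol h)=[\![z=1,\ \boldsymbol h=\boldsymbol 0]\!],\qquad u_i(z,\boldsymbol h)=\frac{(1+\beta^2)h_i}{\beta^2z+s_{\boldsymbol h}}\quad(1\le i\le m).$$
Every $u_i$ takes values in $[0,1]$, and
$$F_\beta(\boldsymbol y,\boldsymbol h)=\sum_{i=0}^m u_i(z_i,\boldsymbol h). \tag{2}$$
Indeed, for $\boldsymbol y\ne\boldsymbol 0$ this is (1), and for $\boldsymbol y=\boldsymbol 0$ both sides equal $[\![\boldsymbol h=\boldsymbol 0]\!]$.

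## 4. Plug-in Rule Classifier

The exact plug-in classifier (EFP) of Dembczyński et al. (2013) fits one logistic model to each $z_i$. Real-valued scores $\boldsymbol f=(f^0,\dots,f^m)$ define probabilities and a surrogate loss by
$$q_i(z)=\frac{\exp f^i(z)}{\sum_{z'}\exp f^i(z')},\qquad \tilde\ell_{\log}(\boldsymbol y,\boldsymbol f)=-\sum_{i=0}^m\log q_i(z_i). \tag{3}$$
Here $z$ ranges over $\{0,\dots,m\}$. Restricting the model for $z_0$ to $\{0,1\}$ changes nothing below.

The prediction $\boldsymbol h(\boldsymbol f)$ is computed by the General F-Measure Maximizer (GFM). For each $k=1,\dots,m$, it forms a candidate $\boldsymbol h$ from the $k$ labels with the largest
$$\Delta_{ik}=\sum_{z=1}^m\frac{q_i(z)}{\beta^2z+k},$$
and gives it the value $(1+\beta^2)\sum_ih_i\Delta_{ik}$. It adds the candidate $\boldsymbol 0$ with value $q_0(1)$ and returns a candidate of largest value. Consequently,
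$$\boldsymbol h(\boldsymbol f)\in\arg\max_{\boldsymbol h\in\mathcal Y}\ \sum_{i=0}^m\sum_z q_i(z)\,u_i(z,\boldsymbol h). \tag{4}$$
To see this, note that the double sum equals $q_0(1)$ at $\boldsymbol h=\boldsymbol 0$. When $s_{\boldsymbol h}=k\ge1$, it equals $(1+\beta^2)\sum_ih_i\Delta_{ik}$, which the top $k$ labels maximize. The $q_i$ need not come from a common distribution on $\mathcal Y$.

## 5. Structured Loss Minimization

An SSVM (Tsochantaridis et al., 2005) assigns a score $f(\boldsymbol y)$ to each label vector and predicts $\boldsymbol h(f)\in\arg\max_{\boldsymbol y}f(\boldsymbol y)$. Its surrogate is the structured hinge loss
$$\tilde\ell_h(\boldsymbol y,f)=\max_{\boldsymbol y'\in\mathcal Y}\{\ell(\boldsymbol y,\boldsymbol y')+f(\boldsymbol y')\}-f(\boldsymbol y). \tag{5}$$
The methods RML and SML of Petterson & Caetano (2010; 2011) restrict the scores to
$$f(\boldsymbol y)=\sum_i f_i(y_i)\qquad\text{and}\qquad f(\boldsymbol y)=\sum_if_i(y_i)+\sum_{k<l}f_{k,l}(y_k,y_l), \tag{6}$$
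respectively, with nonnegative interactions $f_{k,l}$. Setting $f_{k,l}\equiv0$ shows that the second class contains the first.

## 6. Statistical Consistency

We use the same notion of consistency as Dembczyński et al. (2013). We write it with an infimum because the logistic risk need not have a minimizer.

**Definition 1.** *A surrogate loss with prediction function $\boldsymbol h(\cdot)$ is consistent for $\ell$ if, for every $P$ and every sequence $(f_n)$,*
$$\tilde L(f_n)\to\tilde L^*\quad\Longrightarrow\quad L(\boldsymbol h(f_n))\to L^*.$$

We begin with the negative result.

**Theorem 1.** *For every $\beta>0$ and $m\ge2$, the structured hinge loss (5) is inconsistent for the $F_\beta$-loss. This holds for unrestricted scores and for both classes in (6).*

*Proof.* Let $\boldsymbol X$ be constant, and let $\boldsymbol Y$ be $\boldsymbol e_1$ or $\boldsymbol e_2$ with equal probability. Predicting either vector in place of the other costs $1$, so every $f$ satisfies
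$$\tilde\ell_h(\boldsymbol e_1,f)+\tilde\ell_h(\boldsymbol e_2,f)\ge\big(1+f(\boldsymbol e_2)-f(\boldsymbol e_1)\big)+\big(1+f(\boldsymbol e_1)-f(\boldsymbol e_2)\big)=2. \tag{7}$$
Thus $\tilde L(f)\ge1$.

The scores $f_n(\boldsymbol y)=-s_{\boldsymbol y}/n$ belong to both classes in (6). Since $\ell\le1$ and $f_n\le0$, we have $\tilde L(f_n)\le1+1/n$, and so $\tilde L(f_n)\to\tilde L^*$. Yet the unique maximizer of $f_n$ is $\boldsymbol 0$, which has risk $1$, while predicting $\boldsymbol e_1$ has risk $1/2$. ∎

The assumption $m\ge2$ cannot be dropped: for $m=1$, (5) is the binary hinge loss, which is consistent (Bartlett et al., 2006).

*Remark.* Definition 1 asks only for a minimizing sequence, but the original example exhibits an exact minimizer with wrong predictions. A variant of that example does so for all $\beta>0$ and $m\ge2$. Give $\boldsymbol 0$, $\boldsymbol e_1$, $\boldsymbol e_1+\boldsymbol e_2$ the probabilities $\frac12,\frac14,\frac14$. Pairing $\boldsymbol 0$ with each of the other two vectors as in (7) gives $\tilde L^*\ge1$. Now take $f(\boldsymbol y)=y_1/m$. Vectors sharing a relevant label have $F_\beta\ge1/m$, so the hinge loss is at most $1-1/m$ when $y_1=1$. It is at most $1+1/m$ at $\boldsymbol 0$, so $f$ is a minimizer. Every maximizer of $f$ is nonzero and thus has expected $F_\beta$ below the value $1/2$ achieved by $\boldsymbol 0$.

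We turn to the plug-in rule. The idea is to shift probability toward the outcomes on which the Bayes classifier beats the current prediction. Any excess $F_\beta$-risk then translates into a saving in logistic risk.

**Theorem 2.** *For every $\beta>0$, $m\ge1$, distribution $P$, and scores $\boldsymbol f$, the surrogate (3) with the GFM prediction satisfies*
$$\big(L(\boldsymbol h(\boldsymbol f))-L^*\big)^2\le8\,\big(\tilde L(\boldsymbol f)-\tilde L^*\big). \tag{8}$$
*In particular, EFP is consistent for the $F_\beta$-loss.*

*Proof.* Write $\boldsymbol h=\boldsymbol h(\boldsymbol f)$, $r=L(\boldsymbol h)-L^*\in[0,1]$, and $t=r/4$. At each instance, define
$$d_i(z)=u_i(z,\boldsymbol h^*)-u_i(z,\boldsymbol h)\in[-1,1],\qquad \bar d_i=\sum_zq_i(z)d_i(z).$$
By (4), $\sum_i\bar d_i\le0$. By (2), for every $\boldsymbol y$,
$$\sum_id_i(z_i)^2\le\sum_i|d_i(z_i)|\le F_\beta(\boldsymbol y,\boldsymbol h^*)+F_\beta(\boldsymbol y,\boldsymbol h)\le2.$$

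Consider the scores $g^i=f^i+\log(1+td_i)$, whose probabilities are $q_i(z)\,(1+td_i(z))/(1+t\bar d_i)$. Since $a-a^2\le\log(1+a)\le a$ for $|a|\le\frac12$,[^1]
$$
\begin{aligned}
\tilde\ell_{\log}(\boldsymbol y,\boldsymbol f)-\tilde\ell_{\log}(\boldsymbol y,\boldsymbol g)
&=\sum_i\log\big(1+td_i(z_i)\big)-\sum_i\log\big(1+t\bar d_i\big)\\
&\ge t\sum_id_i(z_i)-t^2\sum_id_i(z_i)^2-t\sum_i\bar d_i\\
&\ge t\big(F_\beta(\boldsymbol y,\boldsymbol h^*)-F_\beta(\boldsymbol y,\boldsymbol h)\big)-2t^2.
\end{aligned}
$$
Taking expectations over $(\boldsymbol X,\boldsymbol Y)$ gives
$$\tilde L(\boldsymbol f)\ge\tilde L(\boldsymbol g)+tr-2t^2\ge\tilde L^*+r^2/8.$$
Since $\tilde L^*\le\tilde L(\boldsymbol 0)<\infty$, this is (8). ∎

[^1]: For the lower bound, $\log(1+a)-a+a^2$ vanishes at $0$, and its derivative $a(1+2a)/(1+a)$ has the sign of $a$ for $a>-\frac12$. The upper bound is concavity.

## 7. Conclusion

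We proved both parts of the result of Dembczyński et al. (2013) directly from the definition of consistency. The structured hinge loss fails because scores near zero can be nearly optimal whatever they predict. The plug-in rule succeeds because an excess $F_\beta$-risk of $r$ allows an explicit change of scores that lowers the logistic risk by at least $r^2/8$. We are not aware of an earlier statement of this bound for EFP, which holds uniformly in $\beta$ and in the number of labels.
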